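# How Fast Do Off-Policy and On-Policy Policy Gradients Align?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy policy gradient methods often optimize the excursion objective, which starts the policy from states in the data instead of the true initial states. Mambelli et al. (2024) bounded the resulting gradient error for finite chains that become exactly stationary in finite time, and conjectured that their results extend to continuous state spaces. We determine the worst-case error up to a universal constant, on general state spaces, for every discount factor $\gamma$ and every rate of forgetting. Suppose the Fisher information is bounded and nearby policies bring the two starting distributions within total variation $\Delta_t$ after $t$ steps. Then the worst-case error has order $(1-\gamma)\sum_t\gamma^t\sqrt{t+1}\,\Delta_t$, so it vanishes as $\gamma\to1$ if and only if $\Delta_t=o(t^{-1/2})$. No irreducibility, aperiodicity or stationary distribution is required. At the threshold we construct an irreducible, aperiodic example in which the objectives align but their gradients do not.

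## 1 Introduction

Reusing logged experience can make policy gradient methods much cheaper to run. A standard way to do so is the excursion objective of Degris et al. (2012), which averages the value of a policy over the states visited by a behavioral policy. Deployment performance averages the same value over the initial states. The difference between the two is called the on-off gap.

Mambelli et al. (2024) argued that for finite, irreducible and aperiodic chains this gap closes as $\gamma\to1$, both for the objectives and for their gradients. For the objectives the reason is simple: over a long horizon the chain forgets where it started. Gradients are harder, because a long horizon also makes the return more sensitive to the policy. Existing bounds control this sensitivity by assuming that the chain mixes at least geometrically from every state.

We find the exact balance between forgetting and sensitivity. Our main theorem bounds the gradient gap using only how quickly nearby policies forget the difference between the two given starting distributions. A lower bound matches it for every forgetting rate and every $\gamma$. We also show that, in any MDP and under bounded Fisher information, the gradient gap exceeds the largest nearby value gap by at most a factor of order $(1-\gamma)^{-1/2}$. Finally, we find the exact condition for alignment when forgetting is known only at the current policy. Together these results identify when the continuous-state conjecture holds, and show that for gradients it is false in general.

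## 2 Background

We consider an MDP $(\mathcal S,\mathcal A,T,r,\mu)$ with standard Borel state and action spaces, transition kernel $T$, reward $r(s,a)\in[0,1]$ and initial distribution $\mu$. Policies are jointly measurable densities $\pi(a|s)$ with respect to a $\sigma$-finite measure $da$. The letter $C$ denotes universal constants.

### 2.1 Discounted reward

For a possibly complex-valued $\kappa(a|s)$, put
$$\|\kappa\|=\sup_s\int|\kappa(a|s)|\,da,\quad P_\kappa(s,\cdot)=\int\kappa(a|s)T(\cdot|s,a)\,da,\quad r_\kappa(s)=\int\kappa(a|s)r(s,a)\,da .$$
Measures multiply kernels from the left and carry the variation norm, so that $\|\nu-\mu\|=2d_{TV}(\nu,\mu)$. Kernels carry the induced norm, and $\|P_\kappa\|\le\|\kappa\|$.

Let $\gamma\in[0,1)$ and $H=(1-\gamma)^{-1}$. The state visitation and the normalized objective from a starting distribution $\nu$ are
$$d^\pi_\nu=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P_\pi^t,\qquad J_\nu(\pi)=d_\nu^\pi r_\pi .$$
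The on-policy objective is $J_\mu$. The excursion objective is $J_{d_b}$, where $d_b$ is the discounted or limiting state distribution of a behavioral policy $b$. Our upper bounds hold for any $\nu$ in place of $d_b$.

### 2.2 Policy gradient methods

Fix a parameter $\theta\in\mathbb R^d$, write $\pi=\pi_\theta$, and let $\|\cdot\|_{p^*}$ be the norm dual to $\|\cdot\|_p$. We assume the following throughout.

**Assumption 2.1.** The map $\theta'\mapsto\pi_{\theta'}$ is Lipschitz near $\theta$ in the norm $\|\cdot\|$. For each $s$ it is differentiable at $\theta$ in $L^1(da)$, with derivative $\pi(a|s)\psi(s,a)$ for a measurable score $\psi$. For some $q\in[1,2]$ and $\sigma>0$,
$$\mathbb E_{a\sim\pi(\cdot|s)}|\langle v,\psi(s,a)\rangle|^q\le\sigma^q\qquad\text{for all }s\text{ and all }\|v\|_{p^*}\le1 .$$

The case $q=2$ is bounded Fisher information. The case $q=1$ covers the setting of Mambelli et al. (2024), with $\sigma$ equal to
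$$L=(\text{volume of the action box})\cdot\sup\|\nabla_\theta\pi_\theta(a|s)\|_p .$$

Let $Q_\pi\in[0,H]$ be the action-value function. The performance difference identity (Kakade and Langford, 2002) reads $J_\nu(\pi')-J_\nu(\pi)=\int d_\nu^\pi(ds)\int(\pi'-\pi)Q_{\pi'}\,da$. By dominated convergence it yields the policy gradient formula (Sutton et al., 1999; Imani et al., 2018):
$$\nabla_\theta J_\nu(\pi_\theta)=\int d^\pi_\nu(ds)\int\pi(a|s)\,\psi(s,a)\,Q_\pi(s,a)\,da. \tag{1}$$

## 3 Problem Formulation and Related Works

We study the gradient gap
$$\mathcal G_\gamma=\|\nabla_\theta J_\nu(\pi_\theta)-\nabla_\theta J_\mu(\pi_\theta)\|_p .$$
At a stationary point of the excursion objective, this is the size of the on-policy gradient that remains.

The closest result is Theorem 5.3 of Mambelli et al. (2024). For finite, irreducible and aperiodic chains it states that
$$\mathcal G_\gamma\le 2(1-\gamma)\,L\,T_m\,|\mathcal S|^{3/2}\,d_{TV}(\nu,\mu). \tag{2}$$
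Its proof uses a deterministic time $T_m$ at which $P_\pi^{T_m}(s,\cdot)$ no longer depends on $s$. Two obstacles prevent us from extending that proof.

First, such a time need not exist. The two-state chain that flips with probability $1/4$ is at distance $2^{-t-1}$ from stationarity after $t$ steps from either state. The strong stationary times of Diaconis and Fill (1990) are random.

Second, the proof starts from (1) multiplied by an additional factor $1-\gamma$. Without this factor, bounding $Q_\pi$ by $H$ gives only $\mathcal G_\gamma\le2\sigma H\,d_{TV}(d^\pi_\nu,d^\pi_\mu)$. By inequality (10) below, this bound is never smaller than $\sigma d_{TV}(\nu,\mu)$, so it cannot show alignment. We will recover (2), up to a constant, by another route.

Wang et al. (2025, Theorem 6), building on Wu et al. (2022), compare discounted and stationary state weights. In our notation this is the case where $\nu$ is stationary for $\pi$. For finite MDPs in which every policy mixes geometrically, they obtain a bound linear in $1-\gamma$ and quadratic in the mixing time. Baxter and Bartlett (2001) and Kakade (2001) compare discounted and average-reward gradients of finite chains through the spectrum. On general spaces, Rhee and Glynn (2017) prove differentiability of stationary expectations under Lyapunov conditions, and Tadić and Doucet (2018) prove that derivatives of filters forget their initial conditions under strong mixing. Each of these results assumes stability of the whole chain. Our main theorem does not.

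## 4 State Visitation and Forgetting

### 4.1 Forgetting near a policy

Let $\mathcal N(\varepsilon)$ be the set of policies $\pi'=\pi(1+\phi)$ with $\sup_s\mathbb E_{a\sim\pi(\cdot|s)}|\phi(s,a)|^q\le\varepsilon^q$. Fix a radius $\rho\in(0,1]$.

**Definition 4.1 (Forgetting profile and local value gap).**
$$\Delta_t=\sup_{\pi'\in\mathcal N(\rho(t+1)^{-1/q})}d_{TV}(\nu P_{\pi'}^t,\mu P_{\pi'}^t),\qquad \delta_\gamma=\sup_{\pi'\in\mathcal N(\rho)}d_{TV}(d_\nu^{\pi'},d_\mu^{\pi'}).$$

The profile $\Delta_t$ is nonincreasing, because the neighborhoods shrink and Markov kernels contract total variation. The number $\delta_\gamma$ is the largest value of $|J_\nu(\pi')-J_\mu(\pi')|$ over nearby policies and rewards in $[0,1]$.

### 4.2 From forgetting to derivatives

We analyze one direction at a time, along paths of policies.

**Definition 4.2 (Regular path).** A family of policies $(\pi_x)_{x\in[0,1]}$ is *regular* if it is $C^4$ in the norm $\|\cdot\|$ and, for every $x$:

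- $\partial_x\pi_x=\pi_x\chi_x$ with $\sup_s\mathbb E_{a\sim\pi_x(\cdot|s)}|\chi_x(s,a)|^q\le1$;
- $\|\partial_x^k\pi_x\|\le1$ for $k=2,3,4$.

This places no new condition on the parametrization, since we will construct the paths we need.

**Lemma 4.3.** *On a regular path, $\|\partial_x^k(P_{\pi_x}^n)\|\le24e^3n^{k/q}$ for all $n\ge0$ and $1\le k\le4$.*

For $k=1$ this is the familiar growth of a sum of martingale differences (von Bahr and Esseen, 1965). It makes no use of forgetting. The next lemma brings forgetting in, and is the main step of the paper. From now on $\lambda=2^{1/q}$ and $I_j=[0,\lambda^{-j}]$.

**Lemma 4.4.** *Let $K_j(x)$ be Markov kernels that are $C^4$ in $x\in[0,1]$, with $\|\partial_x^kK_j\|\le M\lambda^{jk}$ for $1\le k\le4$. Let $F_0$ be a finite signed measure independent of $x$, and set $F_{j+1}(x)=F_j(x)K_j(x)$ and $m_j=\sup_{I_j}\|F_j\|$. Then*
$$2^j\|F_j'(0)\|\le C_M\sum_{i=0}^j0.9^{\,j-i}(2\lambda)^i\,m_i ,$$
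*where $C_M$ depends only on $M$.*

The idea is to follow the fourth derivative. Whenever the elapsed time doubles, we shrink the parameter interval by a factor $\lambda$, which reduces the rescaled fourth derivative by $\lambda^4$. The product rule adds lower derivatives, and Landau–Kolmogorov interpolation trades these for $m_j$. The resulting recursion has the form of a Lasota–Yorke inequality (Lasota and Yorke, 1973), here in the policy parameter instead of the state.

## 5 When Do the Gradients Coincide?

Our main result makes no assumption on the dynamics.

**Theorem 5.1.** *For every MDP, all starting distributions $\mu,\nu$, every $\gamma\in[0,1)$ and every $\rho\in(0,1]$,*
$$\mathcal G_\gamma\le\frac{C\sigma}{\rho}\,(1-\gamma)\sum_{t\ge0}\gamma^t(t+1)^{1/q}\Delta_t, \tag{3}$$
$$\mathcal G_\gamma\le\frac{C\sigma}{\rho}\,(1-\gamma)^{-1/q}\,\delta_\gamma. \tag{4}$$
*If the paths $x\mapsto\pi_{\theta+x\rho v/\sigma}$ are regular for all $\|v\|_{p^*}\le1$, both bounds also hold with $\mathcal N(\varepsilon)$ replaced by $\{\pi_{\theta'}:\|\theta'-\theta\|_{p^*}\le\varepsilon/\sigma\}$.*

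The value gap is at most $(1-\gamma)\sum_t\gamma^t\Delta_t$, so (3) says that differentiating costs a factor $(t+1)^{1/q}$ at time $t$. Bound (4) controls a derivative by nearby values, as Bernstein's inequality does for polynomials. It remains useful for periodic chains, where $\Delta_t$ need not decay.

The last clause means that for smooth classes, forgetting need only be checked within the class. For suitable $\sigma$ it covers fixed-covariance Gaussian policies and softmax policies whose means or logits have five uniformly bounded derivatives.

The next theorem shows that (3) cannot be improved for any profile.

**Theorem 5.2.** *Let $q\in[1,2]$ and let $(\varepsilon_t)$ be any nonincreasing sequence in $[0,1]$. There are an MDP, distributions $\mu,\nu$ and a policy class with $\sigma=1$ such that $d_{TV}(\nu P_{\pi'}^t,\mu P^t_{\pi'})=\varepsilon_t$ for every policy $\pi'$, and for every $\gamma$,*
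$$\mathcal G_\gamma\ge\frac3{32}(1-\gamma)\sum_{t\ge0}\gamma^t(t+1)^{1/q}\varepsilon_t .$$

A constant sequence shows that (4) is sharp too. Combining the two theorems gives the exact conditions for alignment.

**Corollary 5.3.** *Fix $q,\sigma,\rho$ and a nonincreasing sequence $(\varepsilon_t)$ in $[0,1]$. As $\gamma\to1$, the supremum of $\mathcal G_\gamma$ over all problems with $\Delta_t\le\varepsilon_t$*

1. *tends to zero if and only if $\varepsilon_t=o(t^{-1/q})$;*
2. *is $O(1-\gamma)$ if and only if $\sum_t t^{1/q}\varepsilon_t<\infty$.*

For example, take $q=2$ and $\varepsilon_t=(t+1)^{-\alpha}$. The worst-case gap has order $H^{1/2-\alpha}$ for $0\le\alpha<3/2$, order $H^{-1}\log H$ for $\alpha=3/2$, and order $H^{-1}$ for larger $\alpha$.

When $\pi$ itself mixes uniformly, nothing needs to be assumed about its neighbors.

**Corollary 5.4.** *Suppose that $d_{TV}(P_\pi^\tau(s,\cdot),P^\tau_\pi(s',\cdot))\le1/2$ for all $s,s'$ and some integer $\tau\ge1$. Then*
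$$\mathcal G_\gamma\le C\sigma(1-\gamma)\min\{\tau,H\}^{1+1/q}\,d_{TV}(\nu,\mu).$$
*For every $\tau$ and $\gamma$, this is attained up to a universal constant by a finite, irreducible and aperiodic chain.*

Every finite, irreducible and aperiodic chain has such a $\tau$. If $T_m$ exists, then $P_\pi$ is nilpotent on vectors of sum zero, so we may take $\tau\le\min\{T_m,|\mathcal S|\}$. The case $q=1$ therefore implies (2) up to a universal constant, with $T_m|\mathcal S|^{3/2}$ reduced to $\tau^2\le T_m|\mathcal S|$. This quadratic order agrees with Wang et al. (2025). Bounded Fisher information lowers it to $\tau^{3/2}$.

Without uniform mixing, forgetting at $\pi$ alone leads to a different criterion.

**Theorem 5.5.** *Call $\pi$ ergodic if $P^t_\pi(s,\cdot)$ converges in total variation to the same limit for every $s$. Fix $\mu,\nu$ independent of $\gamma$, and let $\varepsilon_t=d_{TV}(\nu P_\pi^t,\mu P_\pi^t)$. If $\pi$ is ergodic and*
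$$\sum_{t\ge0}(t+1)^{1/q-1}\varepsilon_t<\infty, \tag{5}$$
*then $\mathcal G_\gamma\to0$. Conversely, every nonincreasing sequence $\varepsilon_t\to0$ in $[0,1]$ that violates (5) arises from an ergodic example with $\sigma=1$ and $\limsup_{\gamma\to1}\mathcal G_\gamma=\infty$.*

Condition (5) says that a random time with tail $\varepsilon_t$ has a finite moment of order $1/q$. The same moment appears in Burkholder and Gundy's (1970) extension of Wald's identity. A tail of order $t^{-1/q}/\log t$ passes the test in Corollary 5.3 but fails (5). Hence the neighborhoods in Theorem 5.1 cannot be dropped.

**Summary.** With bounded Fisher information, a forgetting rate guarantees alignment exactly when it is $o(t^{-1/2})$, provided it holds near the current policy. If it is known only at an ergodic current policy, the exact condition is $\sum_t\varepsilon_t/\sqrt{t+1}<\infty$.

## 6 A Counterexample at the Threshold

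The lower bounds above prescribe $\nu$ directly. We now generate it with a uniformly random behavioral policy, and show that the gap can change the outcome of optimization.

**Theorem 6.1.** *There are an MDP with $\mathcal S=\mathcal A=[0,1]$ and policies $\pi_\theta$, $\theta\in\Theta=[1/4,3/4]$, with bounded $\nabla_\theta\pi_\theta$ and $|\psi|\le4$, such that every $P_{\pi_\theta}$ is irreducible, aperiodic and geometrically ergodic. Let $d_b$ be either the discounted or the limiting state distribution of the uniformly random policy. For all $\gamma\ge1-10^{-8}$:*

1. *$\Delta_t\le C(t+1)^{-1/2}$ and $|J_{d_b}-J_\mu|\le C\sqrt{1-\gamma}$ at every $\theta\in\Theta$;*
2. *$\partial_\theta J_\mu\ge c$ on $\Theta$, for a constant $c>0$ independent of $\gamma$;*
3. *every subinterval of $\Theta$ of length $3200\sqrt{1-\gamma}$ contains a local maximum of $J_{d_b}$ and a point where $\partial_\theta J_{d_b}<0$.*

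*Moreover, $\limsup_{\gamma\to1}\mathcal G_\gamma\ge c$ for all $\theta$ in a dense $G_\delta$ subset of $\Theta$.*

The example contains rare, long excursions whose rewards oscillate with the empirical frequency of one action. The target policies almost never enter them from $\mu$, but the behavioral policy does. Their contributions to $J_{d_b}$ add up like the terms of Takagi's nowhere differentiable function.

**Summary.** In this example the two objectives converge to each other uniformly. On-policy gradient flow on $\Theta$ reaches the optimum $\theta=3/4$ from every initialization. Off-policy gradient flow cannot cross a critical point, so it stays within $3200\sqrt{1-\gamma}$ of where it started.

## 7 Discussion

For gradients, the conjecture of Mambelli et al. (2024, Section 6.2) holds on general state spaces under uniform mixing, and under the weaker conditions of Corollary 5.3 and Theorem 5.5. Irreducibility and aperiodicity do not suffice. Even geometric ergodicity does not, because the behavioral policy may put too much mass on states that the target policy forgets slowly.

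Our results concern exact gradients and do not cover critic error or semi-gradient updates. The lower bounds are worst-case statements, and the constants are not optimized. The dynamics in Theorem 6.1 are discontinuous, so the example does not predict failure on any particular control benchmark.

## 8 Conclusions

We determined the worst-case on-off gradient gap, up to a universal constant, for every forgetting profile and every discount factor. The bound has no dependence on the size of the state space and requires no ergodicity. It identifies the forgetting rates at which raising the discount factor makes the excursion gradient a reliable substitute for the on-policy gradient.

## Appendix A - Proofs

Throughout, $\xi=\nu-\mu$ and $t_j=2^j-1$. Note that $\sqrt2\le\lambda\le2$.

### A.1 Proof of Lemma 4.3

For complex $w$, both $|w|^2/2$ and $2|w|$ are upper bounds for $|1+w|-1-\operatorname{Re}w$. Hence so is $2|w|^q$. For a real random variable $\chi$ with $\mathbb E\chi=0$ and $\mathbb E|\chi|^q\le1$, it follows that
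$$\mathbb E|1+z\chi|\le1+2|z|^q\qquad(z\in\mathbb C). \tag{6}$$

Fix $x$ and $n\ge1$, and let $\kappa_z=\sum_{i=0}^4z^i\,\partial_x^i\pi_x/i!$. The score $\chi_x$ has mean zero at each state. So for $|z|\le1$, (6) gives
$$\|\kappa_z\|\le1+2|z|^q+|z|^2\left(\tfrac12+\tfrac16+\tfrac1{24}\right)\le1+3|z|^q .$$
The kernel-valued polynomial $z\mapsto P_{\kappa_z}^n$ therefore has norm at most $e^3$ on $|z|\le n^{-1/q}$. By the product rule, its first four derivatives at $0$ equal those of $P_{\pi_x}^n$ at $x$. Cauchy's estimate bounds the $k$th by $k!\,e^3n^{k/q}$. ∎

### A.2 Proof of Lemma 4.4

We first record the interpolation inequality. Let $F$ be a $C^4$ function from $[0,1]$ to a Banach space, and let $0<\eta\le1/2$. Each $x$ is an endpoint of a subinterval of length $\eta$. On that subinterval, the cubic Taylor polynomial at $x$ has norm at most $\sup\|F\|+\eta^4\sup\|F^{(4)}\|$. For $k\le3$, the vector $\eta^kF^{(k)}(x)$ is, up to sign, a fixed linear combination of the values of this polynomial at four equally spaced points. Thus
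$$\sup\|F^{(k)}\|\le C\eta\sup\|F^{(4)}\|+C\eta^{-3}\sup\|F\|\qquad(0\le k\le3).$$

Set $u_{j,k}=\lambda^{-jk}\sup_{I_j}\|F_j^{(k)}\|$. Applying the inequality to $x\mapsto F_j(\lambda^{-j}x)$ gives
$$u_{j,k}\le C\eta\,u_{j,4}+C\eta^{-3}m_j\qquad(0\le k\le3). \tag{7}$$
Since $\|K_j\|=1$ and $I_{j+1}\subset I_j$, the product rule gives
$$u_{j+1,4}\le\lambda^{-4}\Big(u_{j,4}+6M\sum_{k=0}^3u_{j,k}\Big)\le\tfrac54\lambda^{-4}u_{j,4}+C_Mm_j .$$
The last step uses (7) with $\eta$ small in terms of $M$.

Put $U_j=(2\lambda)^ju_{j,4}$. Because $\frac52\lambda^{-3}\le\frac52\,2^{-3/2}<0.9$, we have
$$U_{j+1}\le0.9\,U_j+C_M(2\lambda)^jm_j .$$
Also $U_0=0$, since $F_0$ is constant. Hence $U_j\le C_M\sum_{i<j}0.9^{\,j-1-i}(2\lambda)^im_i$. Finally, (7) with $\eta=1/2$ gives
$$2^j\|F_j'(0)\|\le(2\lambda)^ju_{j,1}\le CU_j+C(2\lambda)^jm_j. \qquad∎$$

### A.3 Proof of Theorem 5.1

Let $(\pi_x)$ be a regular path with $\pi_x\in\mathcal N(\rho x)$, and put $f(x)=J_\nu(\pi_x)-J_\mu(\pi_x)$. Steps 1 and 2 bound $|f'(0)|$. Step 3 reduces the theorem to these bounds. Lemma 4.3 justifies all termwise differentiation.

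**Step 1: the profile bound.** Apply Lemma 4.4 with $F_j=\xi P_{\pi_x}^{t_j}$ and $K_j=P_{\pi_x}^{2^j}$. By Lemma 4.3, $M$ is universal. Since $\lambda^{-j}=(t_j+1)^{-1/q}$, we have $m_j\le2\Delta_{t_j}$.

For each of the $2^j$ times $t_j\le t<t_{j+1}$, write $\xi P^t_{\pi_x}r_{\pi_x}=F_jP_{\pi_x}^{t-t_j}r_{\pi_x}$. By Lemma 4.3, its derivative at $0$ is at most $\|F_j'(0)\|+C\lambda^jm_j$ in absolute value. Therefore
$$|f'(0)|\le C(1-\gamma)\sum_j\gamma^{t_j}\sum_{i\le j}0.9^{\,j-i}(2\lambda)^im_i\le C(1-\gamma)\sum_i\gamma^{t_i}(2\lambda)^i\Delta_{t_i},$$
where we used $\gamma^{t_j}\le\gamma^{t_i}$ for $i\le j$.

For $i\ge1$, each of the $2^{i-1}$ times $t_{i-1}<t\le t_i$ satisfies $\gamma^t(t+1)^{1/q}\Delta_t\ge\gamma^{t_i}\lambda^{i-1}\Delta_{t_i}$. The term $i=0$ equals $\Delta_0$. Hence
$$|f'(0)|\le C(1-\gamma)\sum_t\gamma^t(t+1)^{1/q}\Delta_t. \tag{8}$$

**Step 2: the value-gap bound.** Write $P=P_{\pi_x}$, and for $h\ge1$ define
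$$R_h=\frac1h\sum_{t\ge0}\Big(1-\frac1h\Big)^tP^t=\big(h(I-P)+P\big)^{-1}.$$
Then $R_1=I$ and $\xi R_H=d^{\pi_x}_\nu-d^{\pi_x}_\mu$. For all $g,h\ge1$ we have $R_h^{-1}=\frac hgR_g^{-1}+(1-\frac hg)P$, and so
$$R_g=R_h\Big[\frac hgI+\Big(1-\frac hg\Big)PR_g\Big]. \tag{9}$$
Taking $h=H\ge g$ yields
$$\|\xi R_g\|\le\frac{2H}g\|\xi R_H\|. \tag{10}$$

Let $h_j=\min\{2^j,H\}$ and $F_j=\xi R_{h_j}$. Let $K_j$ be the bracket in (9) with $h=h_j$ and $g=h_{j+1}$. It is a Markov kernel because $h\le g$.

We have $PR_g=\mathbb EP^N$, where $N$ is geometric on $\{1,2,\dots\}$ with mean $g$. Since $\mathbb EN^4\le24g^4$, Lemma 4.3 and Jensen's inequality give $\|\partial_x^kK_j\|\le C\,\mathbb EN^{k/q}\le C\lambda^{jk}$. So Lemma 4.4 applies.

Let $n=\lceil\log_2H\rceil$. For $j\le n$ we have $h_j\ge2^{j-1}$, so (10) gives $m_j\le8H2^{-j}\delta_\gamma$. Consequently
$$2^n\|F_n'(0)\|\le CH\delta_\gamma\sum_{i\le n}\lambda^i\le CH\lambda^n\delta_\gamma .$$
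As $H\le2^n<2H$ and $f=F_nr_{\pi_x}$, we obtain
$$|f'(0)|\le\|F_n'(0)\|+\|F_n(0)\|\le CH^{1/q}\delta_\gamma. \tag{11}$$

**Step 3: constructing the paths.** Fix $\|v\|_{p^*}\le1$ and let $\chi=\langle v,\psi\rangle/\sigma$, with positive and negative parts $\chi^\pm$. Here $\mathbb E$ denotes expectation over $a\sim\pi(\cdot|s)$. Define
$$\phi^\pm=\tfrac\rho4\big(\chi^\pm-\mathbb E\chi^\pm\big),\qquad\pi_x^\pm=\pi\,(1+x\phi^\pm).$$
These are mixture updates of the kind used by Kakade and Langford (2002). We have $\mathbb E\phi^\pm=0$, $\phi^\pm\ge-1/4$ and $\mathbb E|\phi^\pm|^q\le(\rho/2)^q$. So $\pi^\pm_x$ is a policy in $\mathcal N(\rho x)$.

Both paths are affine, and the $q$th moment of the score at $x$ is
$$\mathbb E\big[|\phi^\pm|^q(1+x\phi^\pm)^{1-q}\big]\le2^{-q}(4/3)^{q-1}\le1 .$$
They are therefore regular.

Since $\mathbb E\chi=0$, we have $\chi=\frac4\rho(\phi^+-\phi^-)$. Formula (1), which also holds for one-sided derivatives, is linear in the score. Thus
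$$\langle v,\nabla_\theta J_\nu-\nabla_\theta J_\mu\rangle=\frac{4\sigma}\rho\big(f_+'(0)-f_-'(0)\big),$$
where $f_\pm$ belongs to the path $\pi^\pm$. Applying (8) and (11) and taking the supremum over $v$ proves (3) and (4).

For the last clause, apply Steps 1 and 2 directly to $\pi_{\theta+x\rho v/\sigma}$. Those steps involve only policies on the path. ∎

### A.4 Proof of Theorem 5.2

The states are an absorbing state $o$ with zero reward, and a ladder of pairs $(t,\ell)$ with $t\ge0$ and $-1\le\ell<t$. Here $\ell$ records the last time at which action $1$ was taken. The actions are $0$ and $1$.

At $(t,\ell)$, put $\ell'=t$ if $a=1$ and $\ell'=\ell$ otherwise. The reward is $\mathbf 1\{\ell'\ge t/2\}$. The next state is $(t+1,\ell')$ with probability $\varepsilon_{t+1}/\varepsilon_t$, where $0/0=0$, and is $o$ otherwise. Let $\mu$ be the point mass at $o$. Let $\nu$ put mass $\varepsilon_0$ on $(0,-1)$ and the rest on $o$.

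Under any policy, the chain started from $\nu$ is on the ladder at time $t$ with probability $\varepsilon_t$. This proves the claim about total variation.

Set $u_t=1/(4(t+1))$ and
$$\pi_\theta(1\,|\,t,\ell)=w_t(\theta):=u_t\big(1+\tfrac12\sin(\theta u_t^{-1/q})\big),$$
with a uniform action at $o$. This class is Lipschitz, and $w_t'(0)=\frac12u_t^{1-1/q}$. At $\theta=0$ the $q$th moment of the score is
$$2^{-q}\Big(1+\big(u_t/(1-u_t)\big)^{q-1}\Big)\le1 .$$

Let $W_t$ be the set of integers in $[t/2,t]$. Survival on the ladder is independent of the actions, so $J_\mu=0$ and
$$J_\nu=(1-\gamma)\sum_t\gamma^t\varepsilon_tf_t(\theta),\qquad f_t(\theta)=1-\prod_{i\in W_t}\big(1-w_i(\theta)\big).$$
We have $|W_t|\ge(t+1)/2$ and $\sum_{i\in W_t}u_i\le1/4$. Hence
$$f_t'(0)\ge\frac34\sum_{i\in W_t}\frac12u_i^{1-1/q}\ge\frac{3(t+1)}{16}\big(4(t+1)\big)^{1/q-1}\ge\frac3{32}(t+1)^{1/q}. \tag{12}$$
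Since $|f_t'|\le t+1$, we may differentiate $J_\nu$ termwise, and the result follows. ∎

### A.5 Proof of Corollary 5.3

By Theorems 5.1 and 5.2, after rescaling $\theta$, the supremum lies between two constant multiples of
$$B_\gamma=(1-\gamma)\sum_t\gamma^t(t+1)^{1/q}\varepsilon_t .$$
The second claim follows by monotone convergence.

If $t^{1/q}\varepsilon_t\to0$, then the Abel means $B_\gamma$ tend to zero. For the converse, $\gamma^t\ge1/2$ whenever $t\le H/2$, so
$$\sum_{t<n}\gamma^t(t+1)^{1/q}\ge\tfrac14n^{1+1/q}\qquad\text{for }1\le n\le\lceil H/2\rceil. \tag{13}$$
Taking $H=2n$ gives $B_\gamma\ge n^{1/q}\varepsilon_n/8$. ∎

### A.6 Proof of Corollary 5.4

Take $\rho=1/36$, $t\ge\tau$ and $\varepsilon=\rho(t+1)^{-1/q}$. Write $\pi'\in\mathcal N(\varepsilon)$ as $\pi(1+\varepsilon\chi)$, where $\chi$ has mean zero and $q$th moment at most one at each state.

By (6), the polynomial $z\mapsto P^\tau_{\pi(1+z\chi)}$ has norm at most $e^2$ on $|z|\le\tau^{-1/q}$. The Schwarz lemma gives
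$$\|P_{\pi'}^\tau-P_\pi^\tau\|\le(e^2+1)\tau^{1/q}\varepsilon\le1/4 .$$
So any two rows of $P^\tau_{\pi'}$ are within total variation $\frac12+\frac18+\frac18=\frac34$. It follows that
$$\Delta_t\le(3/4)^{\lfloor t/\tau\rfloor}d_{TV}(\nu,\mu)\le\tfrac43\big(1-\tfrac1{4\tau}\big)^td_{TV}(\nu,\mu),$$
which also holds trivially for $t<\tau$.

By Jensen's inequality, $\sum_t\beta^t(t+1)^{1/q}\le(1-\beta)^{-1-1/q}$ for $0\le\beta<1$. Using this in (3) with $\beta=\gamma(1-\frac1{4\tau})$ proves the upper bound.

For sharpness, use Theorem 5.2 with $\varepsilon_t=\varepsilon_0\mathbf 1\{t<\tau\}$, keeping only the states $o$ and $(t,\ell)$ with $t<\tau$. All rows of $P^\tau_\pi$ are then equal. Inequality (13) with $n=\min\{\tau,\lceil H/2\rceil\}$ gives the claimed order.

Finally, mix every transition with a sufficiently small multiple of the uniform distribution. The chain becomes irreducible and aperiodic. By continuity, the mixing hypothesis still holds and at least half of the gap remains. ∎

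### A.7 Proof of Theorem 5.5

**Sufficiency.** Fix $v$ and define $\chi$ as in A.3. By (1),
$$\frac1\sigma\langle v,\nabla_\theta J_\nu-\nabla_\theta J_\mu\rangle=\sum_t\gamma^t\xi P_\pi^tg_\gamma,\qquad g_\gamma(s)=(1-\gamma)\int\pi\chi Q_\pi\,da .$$
We have $|g_\gamma|\le1$. By ergodicity, $(1-\gamma)Q_\pi$ converges pointwise to a constant. Since $\chi$ has mean zero, $g_\gamma\to0$ pointwise. So every term of the series tends to zero.

Let $\chi_t=\chi(s_t,a_t)$ and $Y=(1-\gamma)\sum_t\gamma^tr(s_t,a_t)\in[0,1]$. Rewards before time $t$ are uncorrelated with $\chi_t$, so
$$\sum_{t<n}\gamma^tP_\pi^tg_\gamma(s)=\mathbb E_s\Big[Y\sum_{t<n}\chi_t\Big].$$
By (6) and successive conditioning, $\mathbb E_s\big|\prod_{t<n}(1+z\chi_t)\big|\le e^2$ for $|z|=n^{-1/q}$. Cauchy's estimate for the linear coefficient gives $\mathbb E_s|\sum_{t<n}\chi_t|\le e^2n^{1/q}$.

The block $t_j\le t<t_{j+1}$ of the series is therefore at most $2e^2\lambda^j\varepsilon_{t_j}$ in absolute value, uniformly in $\gamma$. These bounds are summable by (5), because for $j\ge1$,
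$$\lambda^j\varepsilon_{t_j}\le2\sum_{t_{j-1}<t\le t_j}(t+1)^{1/q-1}\varepsilon_t .$$
Dominated convergence over the blocks shows that every coordinate of the gradient gap tends to zero.

**Necessity.** Take two copies of the ladder in A.4, now with zero rewards. Let $\nu$ put mass $\varepsilon_0$ at the start of the first copy, and let $\mu$ put mass $\varepsilon_0$ at the start of the second. Both put their remaining mass on $o$. The policy is $\pi_\theta$ on the first copy, is frozen at $\theta=0$ on the second, and is uniform elsewhere.

When the chain leaves either ladder at age $t$ with $\ell'\ge t/2$, it passes through a corridor of $L_t$ states with reward one before reaching $o$. The two copies share these corridors.

Absorption is certain from every state, so the policy is ergodic. At $\theta=0$, the two laws at time $t$ agree off the ladders, and their distance is $\varepsilon_t$.

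Put $c_t=(\varepsilon_t-\varepsilon_{t+1})(t+1)^{1/q}$. Since $J_\mu$ does not depend on $\theta$, (12) gives
$$\mathcal G_\gamma\ge\frac3{32}\sum_tc_t\,\gamma^{t+1}(1-\gamma^{L_t}).$$
By Tonelli's theorem, $\sum_tc_t=\sum_t\varepsilon_t\big((t+1)^{1/q}-t^{1/q}\big)$, which is infinite when (5) fails. Choose increasing integers $L_n$ with $\sum_{n\le t<L_n}c_t\ge n$.

At $H=2L_n$, every $t$ in this range has $\gamma^{t+1}\ge1/2$ and $1-\gamma^{L_t}\ge1-e^{-1/2}$. So $\mathcal G_\gamma\to\infty$ along these discount factors. ∎

## Appendix B - The Counterexample

### B.1 Construction

We describe a countable MDP with actions $\{0,1,\star\}$. To obtain $\mathcal S=\mathcal A=[0,1]$, represent the states by the intervals of a countable partition and the actions by three equal intervals, and sample uniformly within intervals. This preserves the objectives and the estimates below, and the chains become irreducible with respect to Lebesgue measure.

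For $k\ge1$, let $\omega_k=100^k$ and $n_k=16\omega_k^2$. Let $\eta=10^{-7}$, and let $\Lambda(x)=\operatorname{dist}(x,2\mathbb Z)\in[0,1]$. The states are $o$ and the triples $(k,i,y)$ with $0\le y\le i<2n_k$. The initial distribution $\mu$ is the point mass at $o$.

- From any state, action $\star$ leads to $(k,0,0)$ with probability $1/\omega_k$, and otherwise to $o$.
- From $o$, an action $a\in\{0,1\}$ leads to $(k,0,0)$ with probability $e^{-n_k}$, and otherwise to $o$.
- From $(k,i,y)$, an action $a\in\{0,1\}$ leads to $(k,i+1,y+a)$, or to $o$ if $i+1=2n_k$.

The reward at $o$ is $\eta\mathbf 1\{a=1\}$. At $(k,i,y)$ it is $\Lambda(\omega_ky/i)$ if $i\ge n_k$, and zero otherwise.

The policy $\pi_\theta$ plays $1$ with probability $\theta$ and $0$ otherwise, so $|\psi|\le4$ on $\Theta$. The behavioral policy plays each of the three actions with probability $1/3$.

### B.2 Proof of Theorem 6.1

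**The behavioral distribution.** We have $d_b=(1-\beta)\mu+\beta d_bP_b$, where $\beta=\gamma$ in the discounted case and $\beta=1$ in the limiting case. The limit exists because action $\star$ resets the chain.

Let $D_k(j)$ be the $d_b$-mass of the states $(k,j,\cdot)$. The balance equation gives $D_k(0)=\beta\big(\frac1{3\omega_k}+\frac23d_b(o)e^{-n_k}\big)$, and
$$D_k(j)=D_k(0)\Big(\frac{2\beta}3\Big)^j,\qquad\frac1{4\omega_k}\le D_k(0)\le\frac1{\omega_k},\qquad\sum_jD_k(j)\le\frac3{\omega_k}. \tag{14}$$

**Ergodicity and claim 1.** Consider any policy that never plays $\star$. This includes every policy in every neighborhood $\mathcal N(\varepsilon)$ of $\pi_\theta$. Its return time $N$ to $o$ equals $2n_k+1$ with probability $e^{-n_k}$, and equals $1$ otherwise. Hence $\mathbb EN\le2$ and $\mathbb Ee^{N/4}<\infty$.

An irreducible, aperiodic countable chain whose return time to a state has an exponential moment converges geometrically in total variation (Meyn and Tweedie, 2009, Theorem 15.0.1). This applies to each $P_{\pi_\theta}$.

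It also applies to the chain obtained by dropping the coordinate $y$, which is the same for all policies that avoid $\star$. Starting from $o$, the conditional law of $y$ given $(k,i)$ does not depend on time. So convergence from $o$ is geometric, uniformly over these policies.

Starting from $d_b$, the probability of not reaching $o$ by time $t/2$ is at most
$$\sum_{k:\,2n_k>t/2}\frac3{\omega_k}\le C(t+1)^{-1/2}.$$
The Markov property at the hitting time now gives $\Delta_t\le C(t+1)^{-1/2}$. Summing against $(1-\gamma)\gamma^t$ bounds the value gap by $C\sqrt{1-\gamma}$.

**Claim 2.** Couple the actions monotonically in $\theta$. Since $\Lambda$ is $1$-Lipschitz, the expected reward at any fixed age of excursion $k$ is $\omega_k$-Lipschitz in $\theta$, from any starting state in that excursion. The expected discounted reward $Z_k(\theta)$ of a whole excursion therefore satisfies $|Z_k'|\le n_k\omega_k$.

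By renewal at $o$,
$$J_\mu=\frac{1-\gamma}{1-\mathbb E\gamma^N}\Big(\eta\theta+\gamma\sum_ke^{-n_k}Z_k(\theta)\Big).$$
The prefactor lies in $[1/2,1]$ and does not depend on $\theta$. Also $\sum_ke^{-n_k}n_k\omega_k\le\eta/2$. Thus
$$\eta/4\le\partial_\theta J_\mu\le2\eta, \tag{15}$$
and we may take $c=\eta/4$.

**Claim 3.** Splitting each trajectory at its first visit to $o$ gives
$$J_{d_b}=\alpha J_\mu+\sum_kA_kg_k(\theta),\qquad A_k=(1-\gamma)\sum_{i=n_k}^{2n_k-1}\sum_{j=0}^iD_k(j)\gamma^{i-j}.$$
Here $\alpha\in[0,1]$ does not depend on $\theta$. The function $g_k$ is a weighted average of the functions $\mathbb E\Lambda(\omega_ky_i/i)$, where $(k,j,y)$ is the starting state and $y_i=y+\mathrm{Bin}(i-j,\theta)$. The weights do not depend on $\theta$. So $0\le g_k\le1$, and $g_k$ is $\omega_k$-Lipschitz.

For fixed $i$, the weight of $j$ is proportional to $(2\beta/(3\gamma))^j$ by (14). The ratio is at most $3/4$, so $j$ has mean at most $3$. Moreover, $\mathbb E|y_i/i-\theta|\le j/n_k+1/(2\sqrt{n_k})$. Therefore
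$$|g_k(\theta)-\Lambda(\omega_k\theta)|\le\frac3{16\omega_k}+\frac18\le\frac14. \tag{16}$$

Next we select a dominant frequency. By (14),
$$A_k\le\min\{3/\omega_k,\;48\omega_k/H\},\qquad A_k\ge2\omega_k/H\quad\text{if }64\omega_k^2\le H .$$
The lower bound keeps only $j=0$ and uses $\gamma^{2n_k}\ge1/2$.

Let $k_0$ be the largest index with $64\omega_{k_0}^2\le H$, so that $\omega_{k_0}>\sqrt H/800$. Let $k$ maximize $10^lA_l$ over $l\ge1$. A maximizer exists because $10^lA_l\to0$. For $l<k_0$ the bounds above give $A_l<A_{k_0}$, so $k\ge k_0$. It follows that
$$A_k\omega_k\ge A_{k_0}\omega_{k_0}\ge2/800^2>18\eta .$$
Together with maximality, this gives
$$\sum_{l>k}A_l\le\frac{A_k}9,\qquad\sum_{l<k}\frac{A_l\omega_l}{\omega_k}\le\frac{A_k}9,\qquad\frac{2\eta}{\omega_k}\le\frac{A_k}9. \tag{17}$$

Every subinterval of $\Theta$ of length $3200/\sqrt H>4/\omega_k$ contains an odd multiple $\theta_*$ of $1/\omega_k$ together with $\theta_\pm=\theta_*\pm1/\omega_k$. By (16), $g_k(\theta_*)-g_k(\theta_\pm)\ge1/2$. The three quantities in (17) bound the changes in the higher frequencies, the lower frequencies and $\alpha J_\mu$, respectively. Hence
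$$J_{d_b}(\pi_{\theta_*})-J_{d_b}(\pi_{\theta_\pm})\ge A_k\Big(\frac12-\frac13\Big)>0 .$$
The function $J_{d_b}$ is smooth in $\theta$. It therefore has a local maximum in $(\theta_-,\theta_+)$ and a negative derivative somewhere in $(\theta_*,\theta_+)$.

**The final assertion.** For each $n\ge10^8$, let $O_n$ be the set of $\theta\in\Theta$ at which $\partial_\theta J_{d_b}<0$ for some $\gamma>1-1/n$. This set is open, and it is dense by claim 3. By Baire's theorem, $\bigcap_nO_n$ is a dense $G_\delta$ set. At each of its points, (15) gives $\limsup_{\gamma\to1}\mathcal G_\gamma\ge c$. ∎
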